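# A Short Proof of Monotonicity in the Steepest Ascent Algorithm for Polyhedral L-concave Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual algorithm of Hassin (1983) for minimum cost flows is an instance of steepest ascent for polyhedral L-concave functions. Fujishige, Murota, and Shioura (2014) proved a monotonicity theorem for this general algorithm, assuming that the function has a maximizer and that the minimal steepest ascent direction is always chosen. Their theorem implies that finitely many steps lead, along a shortest path in the $\ell_\infty$-norm, to the least maximizer above the initial vector. We give a short, self-contained proof of the whole theorem under the same assumptions. It rests on one estimate for the function on a cube. Applied to one step, the estimate gives a two-sided bound from which five of the six assertions can be read off. Applied to two consecutive steps, it gives the sixth.

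## 1 Introduction

Hassin [4] solves the minimum cost flow problem by repeatedly raising the dual variables on a set of vertices, chosen so that the dual objective grows as fast as possible. Chung and Tcha [1] carried the method over to submodular flows. In discrete convex analysis [7], both dual objectives are polyhedral L-concave functions [8], and both methods are steepest ascent along 0-1 vectors [9].

Fujishige, Murota, and Shioura [2, 3] analyzed steepest ascent for every polyhedral L-concave function that has a maximizer, with ties broken in favor of the minimal direction. Their main theorem [2, Theorem 4.6] makes six assertions about the iterates, step lengths, directions, and slopes. Its proof quotes an exchange inequality and an optimality criterion from [8], and establishes two lemmas, of three and five parts, by small perturbations. It then bounds the step length by two contradiction arguments at interior points of a step. (Statement numbers and comparisons refer throughout to the report version [2].)

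In this paper we prove the same theorem by treating each step as a whole. The main observation is that a step of length $\lambda$ from $p$ ends at the least maximizer of the function on the cube $[p,p+\lambda\mathbf 1]$. Two applications of supermodularity then confine the least global maximizer above the initial vector to a cube whose side shrinks by $\lambda$ at that step. This gives five of the assertions. The sixth, on slopes, follows from the estimate behind the observation, taken over two steps. The proof needs no perturbations, no steepest directions at interior points of a step, and no quoted result on L-concave functions.

The ingredients are classical. Our estimate uses the decomposition of a vector into level sets, as in the L-optimality criterion [7, Theorem 7.14]; a three-layer case occurs inside the proof of [2, Lemma 4.14]. Comparing maximizers over two boxes through their meet and join is the argument of Topkis [13]. On the integer lattice, a unit step optimizes over a cube by definition, and the decrease of the distance to an optimum is known from Kolmogorov and Shioura [5] and Murota and Shioura [10]; see also [11, Lemma 2.4]. For iterates as optima over $\ell_\infty$-balls in the lattice see [6], and for long steps in the lattice see [12]. Our contribution is to use the level-set estimate, with its equality case, at the full step length. This lets one handle a long real step like a unit step, and it yields the monotonicity of slopes as well.

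Section 2 fixes the definitions. Section 3 presents the algorithm, the theorem with its consequences, and the proof.

## 2 Preliminaries on L-concave Functions

Let $V$ be a nonempty finite set. We write $\chi_X$ for the characteristic vector of $X\subseteq V$ and put $\mathbf 1=\chi_V$. Vectors are ordered componentwise, $p\wedge q$ and $p\vee q$ are the componentwise minimum and maximum, and $[p,q]=\{z\in\mathbb R^V\mid p\le z\le q\}$.

A function $g:\mathbb R^V\to\mathbb R\cup\{-\infty\}$ is *polyhedral concave* if $\operatorname{dom}g=\{p\mid g(p)>-\infty\}$ is a nonempty polyhedron on which $g$ is the minimum of finitely many affine functions. It is *polyhedral L-concave* if it is also supermodular and has a constant slope in the direction $\mathbf 1$. Throughout, $g$ is a polyhedral L-concave function that has a maximizer. The constant slope is then zero, so the two conditions read:

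**(LF1)** $g(p)+g(q)\le g(p\wedge q)+g(p\vee q)$ for all $p,q\in\mathbb R^V$,

**(LF2)** $g(p+\lambda\mathbf 1)=g(p)$ for all $p\in\mathbb R^V$ and $\lambda\in\mathbb R$.

For $p\in\operatorname{dom}g$ and $d\in\mathbb R^V$, let $g'(p;d)\in\mathbb R\cup\{-\infty\}$ be the right derivative at $0$ of $\lambda\mapsto g(p+\lambda d)$. Concavity gives

$$g(p+\lambda d)-g(p)\le\lambda\,g'(p;d)\qquad(\lambda>0).\tag{2.1}$$

Suppose that $g'(p;d)>0$. Since $g$ is polyhedral and bounded above, the values of $\lambda$ giving equality in (2.1) form an interval $(0,\bar c(p;d)]$ with $0<\bar c(p;d)<\infty$.

The *steepest slope* at $p$ is

$$s(p)=\max\{g'(p;\chi_X)\mid X\subseteq V\},$$

and a set $X$ attaining it is a *steepest ascent direction* at $p$. Both $\emptyset$ and $V$ have slope zero, so $s(p)\ge0$.

The following standard facts (cf. [2, Propositions 4.1 and 4.5]) are needed to state the theorem.

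**Proposition 2.1.** *Let $p\in\operatorname{dom}g$.*

(i) *There is a least steepest ascent direction at $p$ with respect to inclusion.*

(ii) *The set $M=\{q\in\arg\max g\mid q\ge p\}$ has a least element.*

*Proof.* (i) Apply (LF1) to $p+\lambda\chi_X$ and $p+\lambda\chi_Y$ and take right derivatives at $\lambda=0$:

$$g'(p;\chi_X)+g'(p;\chi_Y)\le g'(p;\chi_{X\cap Y})+g'(p;\chi_{X\cup Y}).$$

Hence the steepest ascent directions are closed under intersection.

(ii) The set $M$ is nonempty by (LF2), closed, and bounded below, so some $z\in M$ has the smallest sum of components. For every $q\in M$ we have $z\wedge q\in M$ by (LF1), and therefore $z\wedge q=z$. □

## 3 Steepest Ascent Algorithm for Polyhedral L-concave Functions

### 3.1 Algorithm

The algorithm of [2, Section 4.1] takes an arbitrary initial vector $p^\circ\in\operatorname{dom}g$.

**Steepest Ascent Algorithm**

**Step 0:** Start with $k=1$ and $p_1=p^\circ$.

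**Step 1:** Find $s_k=s(p_k)$ and the least steepest ascent direction $X_k$ at $p_k$.

**Step 2:** If $s_k=0$, return $p_k$.

**Step 3:** Move to $p_{k+1}=p_k+\lambda_k\chi_{X_k}$, where $\lambda_k=\bar c(p_k;\chi_{X_k})$. Increase $k$ by one and repeat from Step 1. □

We call iteration $k$ *nonterminal* if $s_k>0$. In such an iteration,

$$\emptyset\ne X_k\ne V,\qquad 0<\lambda_k<\infty,\qquad g(p_{k+1})-g(p_k)=\lambda_ks_k.\tag{3.1}$$

### 3.2 Monotonicity Properties

Let $\hat p$ be the least maximizer of $g$ with $\hat p\ge p^\circ$. For every iterate $p_k$, put

$$d_k=\hat p-p_k,\qquad D_k=\max_{i\in V}d_k(i),$$

$$A_k=\{i\in V\mid d_k(i)=D_k\},\qquad B_k=\{i\in V\mid d_k(i)=0\}.$$

For nonterminal $k$, also put

$$\alpha_k=\min_{i\in X_k}d_k(i),\qquad \beta_k=D_k-\max_{i\in V\setminus X_k}d_k(i).$$

**Theorem 3.1** ([2, Theorem 4.6]). *Let $g$ be a polyhedral L-concave function that has a maximizer, and run the algorithm above from any $p^\circ\in\operatorname{dom}g$. Every iterate satisfies*

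$$p_k\le\hat p,\tag{3.2}$$

*and every nonterminal iteration $k$ satisfies*

$$\lambda_k\le\min\{\alpha_k,\beta_k\},\tag{3.3}$$

$$A_k\subseteq X_k\subseteq V\setminus B_k,\tag{3.4}$$

$$A_k\subseteq A_{k+1},\ \text{with strict inclusion if and only if }\lambda_k=\beta_k,\tag{3.5}$$

$$B_k\subseteq B_{k+1},\ \text{with strict inclusion if and only if }\lambda_k=\alpha_k,\tag{3.6}$$

$$s_k\ge s_{k+1},\ \text{and equality implies }X_k\subsetneq X_{k+1}.\tag{3.7}$$

We prove the theorem in Section 3.3. First we record the four consequences drawn from it in [2, Theorems 4.7–4.10].

**Corollary 3.2.** *Under the assumptions of Theorem 3.1:*

(i) *The algorithm stops at some iteration $m$.*

(ii) *Its output is $p_m=\hat p$.*

(iii) *$\sum_{k=1}^{m-1}\lambda_k=\|\hat p-p^\circ\|_\infty$.*

(iv) *Along the trajectory, parametrized by $\ell_\infty$-length, $g$ is piecewise linear, increasing, and concave.*

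*Proof.* Each $s_k$ is the slope of one of the finitely many affine pieces of $g$ along a 0-1 vector. Thus only finitely many pairs $(s_k,X_k)$ are possible, and by (3.7) none occurs twice. This proves (i).

Since $s_m=0$ and $p_m\le\hat p$, Lemma 3.3 below gives $g(\hat p)\le g(p_m)$. So $p_m$ is a maximizer in $[p^\circ,\hat p]$, which proves (ii).

For $k<m$, the inclusion $A_k\subseteq X_k\cap A_{k+1}$ gives $D_{k+1}=D_k-\lambda_k$, and summing proves (iii). Finally, the successive slopes along the trajectory are $s_1\ge\dots\ge s_{m-1}>0$, which proves (iv). □

### 3.3 Proof

We begin with the estimate on a cube.

**Lemma 3.3.** *Let $X$ be the least steepest ascent direction at $p\in\operatorname{dom}g$, and let $t>0$. Every $q\in[p,p+t\mathbf 1]$ satisfies*

$$g(q)-g(p)\le t\,s(p),$$

*and equality implies $q\ge p+t\chi_X$.*

*Proof.* We may assume $q\in\operatorname{dom}g$. Let $0=t_0<t_1<\dots<t_h=t$ be the distinct numbers among $0$, $t$, and the components of $q-p$. The vectors $q_j=q\wedge(p+t_j\mathbf 1)$ run from $q_0=p$ to $q_h=q$, and they lie in $\operatorname{dom}g$ by (LF1) and (LF2).

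For $j\ge1$, put $\delta_j=t_j-t_{j-1}$ and $L_j=\{i\mid q(i)-p(i)\ge t_j\}$. The vectors $q_j$ and $p+t_{j-1}\mathbf 1$ have meet $q_{j-1}$ and join $p+t_{j-1}\mathbf 1+\delta_j\chi_{L_j}$. Hence (LF1), (LF2), and (2.1) give

$$g(q_j)-g(q_{j-1})\le g(p+\delta_j\chi_{L_j})-g(p)\le\delta_j\,g'(p;\chi_{L_j})\le\delta_j\,s(p).$$

Summing over $j$ proves the inequality. If equality holds, then $L_h$ is a steepest ascent direction at $p$. So $X\subseteq L_h$, that is, $q\ge p+t\chi_X$. □

The second lemma is the two-sided bound.

**Lemma 3.4.** *Every nonterminal iteration $k$ satisfies*

$$p_{k+1}\le\hat p\le p_{k+1}+(D_k-\lambda_k)\mathbf 1.\tag{3.8}$$

*Proof.* Since $p_1\le\hat p$, we may assume by induction that $p_k\le\hat p$. By (3.1) and Lemma 3.3, $p_{k+1}$ is the least maximizer of $g$ on the cube $C=[p_k,p_k+\lambda_k\mathbf 1]$.

We have $g(p_{k+1}\vee\hat p)\le g(\hat p)$, so (LF1) gives $g(p_{k+1}\wedge\hat p)\ge g(p_{k+1})$. As $p_{k+1}\wedge\hat p\in C$, the minimality of $p_{k+1}$ yields $p_{k+1}\le\hat p$. In particular $\lambda_k\le D_k$, because $X_k\ne\emptyset$.

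Now put $u=p_{k+1}+(D_k-\lambda_k)\mathbf 1$, so that $u\ge p^\circ$. By (LF2), $u$ maximizes $g$ on the translated cube $C+(D_k-\lambda_k)\mathbf 1$. This cube contains $u\vee\hat p$, since its top corner is $p_k+D_k\mathbf 1\ge\hat p$. Hence $g(u\vee\hat p)\le g(u)$, and (LF1) gives $g(u\wedge\hat p)\ge g(\hat p)$. As $u\wedge\hat p\ge p^\circ$, the minimality of $\hat p$ yields $\hat p\le u$. □

Theorem 3.1 now follows. Fix a nonterminal iteration $k$.

**[Proofs of (3.2)–(3.6)]** Assertion (3.2) holds for $p_1$ by definition, and for all later iterates by (3.8). Written componentwise, (3.8) says

$$\lambda_k\le d_k(i)\le D_k\quad(i\in X_k),\qquad\quad 0\le d_k(i)\le D_k-\lambda_k\quad(i\in V\setminus X_k).$$

This gives (3.3) and, since $\lambda_k>0$, also (3.4). It follows that the largest component of $d_{k+1}=d_k-\lambda_k\chi_{X_k}$ is $D_k-\lambda_k$, and that

$$A_{k+1}=A_k\cup\{i\in V\setminus X_k\mid d_k(i)=D_k-\lambda_k\},$$

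$$B_{k+1}=B_k\cup\{i\in X_k\mid d_k(i)=\lambda_k\}.$$

Both unions are disjoint. By (3.3), the set added to $A_k$ is nonempty exactly when $\lambda_k=\beta_k$, and the set added to $B_k$ is nonempty exactly when $\lambda_k=\alpha_k$. This proves (3.5) and (3.6).

**[Proof of (3.7)]** Suppose that $s_{k+1}\ge s_k$. Then iteration $k+1$ is also nonterminal. With $t=\lambda_k+\lambda_{k+1}$ we have $p_{k+2}\in[p_k,p_k+t\mathbf 1]$, and (3.1) gives

$$g(p_{k+2})-g(p_k)=\lambda_ks_k+\lambda_{k+1}s_{k+1}\ge t\,s_k.$$

Lemma 3.3 forces equality, so $s_{k+1}=s_k$. It also gives $p_{k+2}\ge p_k+t\chi_{X_k}$, which means $X_{k+1}\supseteq X_k$. If the two sets were equal, we would have $g(p_k+t\chi_{X_k})-g(p_k)=t\,s_k$, although $t>\lambda_k=\bar c(p_k;\chi_{X_k})$. Hence $X_k\subsetneq X_{k+1}$. □

## References

[1] Chung, N.-k., Tcha, D.-w.: A dual algorithm for submodular flow problems. Oper. Res. Letters **10**, 489–495 (1991).

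[2] Fujishige, S., Murota, K., Shioura, A.: Monotonicity in steepest ascent algorithms for polyhedral L-concave functions. Technical Report METR 2014–16, University of Tokyo (2014).

[3] Fujishige, S., Murota, K., Shioura, A.: Monotonicity in steepest ascent algorithms for polyhedral L-concave functions. J. Oper. Res. Soc. Japan **58**, 184–208 (2015).

[4] Hassin, R.: The minimum cost flow problem: a unifying approach to dual algorithms and a new tree-search algorithm. Math. Program. **25**, 228–239 (1983).

[5] Kolmogorov, V., Shioura, A.: New algorithms for convex cost tension problem with application to computer vision. Discrete Optim. **6**, 378–393 (2009).

[6] Moriguchi, S., Murota, K., Tamura, A., Tardella, F.: Discrete midpoint convexity. arXiv:1708.04579 (2017).

[7] Murota, K.: Discrete Convex Analysis. SIAM, Philadelphia (2003).

[8] Murota, K., Shioura, A.: Extension of M-convexity and L-convexity to polyhedral convex functions. Adv. Appl. Math. **25**, 352–427 (2000).

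[9] Murota, K., Shioura, A.: Dijkstra's algorithm and L-concave function maximization. Math. Program. **145**, 163–177 (2014).

[10] Murota, K., Shioura, A.: Exact bounds for steepest descent algorithms of L-convex function minimization. Oper. Res. Letters **42**, 361–366 (2014).

[11] Murota, K., Shioura, A.: Note on steepest descent algorithm for quasi L$^\natural$-convex function minimization. arXiv:2307.11491 (2023).

[12] Shioura, A.: Algorithms for L-convex function minimization: connection between discrete convex analysis and other research fields. J. Oper. Res. Soc. Japan **60**, 216–243 (2017).

[13] Topkis, D.M.: Minimizing a submodular function on a lattice. Oper. Res. **26**, 305–321 (1978).
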